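# Kolmogorov Widths Determine the Worst-Case Risk of Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data of low intrinsic dimension should be easy to learn from. For Kernel Ridge Regression (KRR) constrained to the unit ball, Takhanov (2026) made this precise by an excess risk bound $\mathcal O(n^{-\frac{2+d_K}{2+2d_K}+\varepsilon})$ for large $n$, where $d_K$ measures the decay of the Kolmogorov widths $w_K(k)$ of the domain. We replace this bound by a two-sided formula. For every kernel with unit diagonal, noise level $\sigma\ge0$, confidence $1-e^{-x}$ with $x\ge2$, and sample size $n\ge x\max(1,\sigma^2)$, the worst-case excess risk equals, up to absolute constants,
$$\min_{k\ge0}\Big(\frac{\sigma^2k}{n}+\frac{\sigma w_K(k)}{\sqrt n}\Big)+\frac{\sigma^2x}{n}+\max_{1\le k\le n}\frac{w_K(k)^2(x+\log k)}{n}.$$
For any fixed kernel of rank at least two, the order of the minimax risk is obtained by deleting $\log k$. Hence the exponent $\frac{2+d_K}{2+2d_K}$ is always optimal, and constrained KRR is minimax optimal at all noise levels if and only if $w_K(k)=\mathcal O(1/\sqrt{\log k})$. The main tool is a new form of Rudelson's inequality in which widths replace the dimension. We also give matching bounds for Lipschitz losses.

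Finally, for the Laplace kernel we prove that $d_K$ equals the kernel-based Minkowski dimension on every compact set, so the gap conjectured for fractals does not occur.

## 1 Introduction

According to the manifold hypothesis, high-dimensional data lie close to sets of much smaller dimension. The sample complexity of a good learning method should then be governed by the set that carries the data. That set may be irregular and the distribution on it far from uniform, so one would like guarantees that depend on the set alone.

Takhanov (2026) obtained such a guarantee for empirical risk minimization (ERM) over the unit ball of a reproducing kernel Hilbert space (RKHS). His main theorem bounds the excess risk by $\mathcal O(n^{-\frac{2+d_K}{2+2d_K}+\varepsilon})$ once $n$ exceeds a threshold depending on $\varepsilon$ and the kernel. The bound uses only the asymptotic decay exponent of the widths, does not improve when the noise is small, and comes without a lower bound.

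In this paper, we determine the worst-case excess risk of constrained KRR jointly in the sample size, the noise level and the confidence. The lower bounds hold for each individual kernel and domain, and no rate or regularity of decay is assumed for the widths or the eigenvalues. We also determine the minimax risk, and so identify the kernels for which constrained KRR is optimal.

The presentation has three parts. Section 2 recalls the two kernel-based dimensions and computes them for Laplace and Matérn kernels on arbitrary compact sets. Section 3 relates widths to eigenvalues and to random sums of rank-one operators. Section 4 contains the risk bounds, with Theorem 4 as the main result. Longer proofs are in the Appendix.

**Related work.** Upper bounds for kernel ERM in terms of eigenvalue tails are classical (Bartlett et al., 2005), and rates under a Minkowski dimension assumption were obtained by Hamm and Steinwart (2021). Matching lower bounds are known for polynomial or otherwise regular spectra (Caponnetto and De Vito, 2007; Yang et al., 2017). For a given input distribution, the minimax expected risk has been described by a variational problem (Pathak et al., 2024) and by local entropy (Prasadan and Neykov, 2024). Janz et al. (2026) bound the degrees of freedom of a kernel over all designs through low-rank approximation, with matching lower bounds for three classes of stationary kernels on a cube.

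For small noise, the closest work is by Vaškevičius and Zhivotovskiy (2023). Their bound on the expected risk of constrained least squares contains a term that becomes $\frac{\log n}{n}$ in high dimension. A coupon collector example of theirs shows that some minimizers incur it. Penalized ridge regression avoids this term in expectation (see also Mourtada and Rosasco, 2022). We find its exact replacement for every kernel. This requires strengthening the inequalities of Rudelson (1999) and van Handel (2018).

Our lower bounds use point sets of maximal volume. Takhanov (2026) used a greedy version of this classical device, and Neumayer and Ullrich (2026) used it to compare sampling and Gelfand widths.

**Notations.** The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for $a\ll b\ll a$; in these two symbols the constants may depend on the kernel and the domain. Hilbert space and operator norms are written $\|\cdot\|$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The variables $\epsilon_i,\epsilon_i'$ are independent uniform signs. Population and sample means of $g$ are $Pg$ and $P_ng$.

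## 2 Kernel-based dimensions of arbitrary compact sets

Throughout, $\Omega\subset\mathbb R^d$ is compact and $K$ is a continuous positive semidefinite kernel on $\Omega$, scaled so that $\max_zK(z,z)=1$. We call $K$ *normalized* if $K(z,z)=1$ for all $z$. Translation-invariant kernels and zonal kernels on spheres are normalized. Let $\mathcal H_K$ be the RKHS, $\mathcal F$ its unit ball, and $\phi(z)=K(z,\cdot)$.

The Kolmogorov widths of a subset $V$ of a Hilbert space are
$$w_V(k)=\inf_{\dim L\le k}\ \sup_{v\in V}\operatorname{dist}(v,L),\qquad k\ge0,$$
where $L$ ranges over linear subspaces. We write $w_K$ for $w_{\phi(\Omega)}$, so $w_K(0)=1$. Following Takhanov (2026), the *effective dimension* is
$$d_K=\limsup_{k\to\infty}\frac{\log k}{\log(1/w_K(k))},$$
and $d_\varrho$ is the upper Minkowski dimension of $\Omega$ in the pseudometric $\varrho(y,z)=\|\phi(y)-\phi(z)\|$.

He proved that $d_K\le d_\varrho$, with equality for the Laplace kernel on regular domains. From experiments, he conjectured strict inequality on typical fractals. The next theorem shows that equality always holds for this kernel. Let $r(k)$ be the smallest radius for which $k$ closed Euclidean balls centered in $\Omega$ cover $\Omega$, and let $D$ be the Euclidean upper Minkowski dimension of $\Omega$.

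**Theorem 1.** *Let $K(y,z)=\int e^{i\omega\cdot(y-z)}\kappa(\omega)\,d\omega$, where $\kappa$ is even and $\kappa(\omega)\asymp(1+\|\omega\|)^{-d-2\nu}$ for some $\nu>0$. There is an integer $M=M(d,\nu)$ such that, on every compact $\Omega$,*
$$w_K(k)\gg r(3k)^\nu\quad\text{and}\quad w_K(Mk)\ll r(k)^\nu,\qquad k\ge1.$$
*Consequently $d_K=D/\nu$. If $\nu<1$, then $d_K=d_\varrho$.*

The theorem covers all Matérn kernels. It also covers $e^{-\gamma\|y-z\|^a}$ for $0<a<2$, with $\nu=a/2$ (Blumenthal and Getoor, 1960). The proof uses separation and local polynomial arguments familiar from scattered data approximation (Wendland, 2004). Related spectral asymptotics on Ahlfors regular sets appear in Triebel (1997).

| Fractal | Estimate of $d_K$ in Takhanov (2026) | True $d_K=d_\varrho$ | $\frac{2+d_K}{2+2d_K}$ |
|---|---|---|---|
| Cantor set | 1.2415 | $2\log_32\approx1.2619$ | 0.721 |
| Sierpiński carpet | 3.2896 | $2\log_38\approx3.7856$ | 0.604 |
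| Menger sponge | 4.2506 | $2\log_320\approx5.4537$ | 0.577 |

*Table 1: The Laplace kernel on fractals. The earlier estimates come from slopes fitted to at most 300 widths.*

## 3 $n$-widths, eigenvalues and random sums

For a probability measure $\mu$ on $\Omega$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$. The nonzero ones are those of the integral operator of $K$ on $L_2(\mu)$. The sum $\sum_{i>k}\lambda_i(\mu)$ is the minimum of $\int\operatorname{dist}(\phi,L)^2d\mu$ over $\dim L\le k$. This gives the inequality of Ismagilov (1968):
$$\sum_{i>k}\lambda_i(\mu)\le w_K(k)^2.\tag{1}$$

Takhanov (2026) deduced that $\lambda_{2k}(\mu)\le w_K(k)^2/k$, and proved a converse along a subsequence of indices. To bound the risk from below at every sample size, we need a converse at every index.

**Theorem 2.** *For every $k\ge1$ there is a finitely supported $\mu$ with $\lambda_k(\mu)\ge\frac{w_K(2k-2)^2}{4k}$.*

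Call points $z_1,\dots,z_m\in\Omega$ *$a$-independent* if there are $u_1,\dots,u_m\in\mathcal F$ with $u_i(z_i)\ge a$ and $u_i(z_j)=0$ for $j\ne i$. The following lemma is a variant of the determinant and inverse trace argument of Neumayer and Ullrich (2026).

**Lemma 1.** *(a) If $w_K(m-1)>0$, then $\Omega$ contains $m$ points that are $w_K(m-1)$-independent.*

*(b) If $\mu$ is uniform on $m$ points that are $a$-independent, $a>0$, then $\lambda_q(\mu)\ge(m-q+1)a^2/m^2$ for $1\le q\le m$.*

*Proof.* (a) Choose the points to maximize the determinant of $G=[K(z_i,z_j)]$. The maximum is positive because $\dim\mathcal H_K\ge m$. Let $L_i=\operatorname{span}\{\phi(z_j):j\ne i\}$. The determinant equals $\operatorname{dist}(\phi(z_i),L_i)^2$ times a factor not depending on $z_i$. Thus $z_i$ maximizes this distance, which is therefore at least $w_K(m-1)$. Take for $u_i$ the component of $\phi(z_i)$ orthogonal to $L_i$, scaled to unit norm.

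(b) We have $(G^{-1})_{ii}=\operatorname{dist}(\phi(z_i),L_i)^{-2}\le a^{-2}$, and the eigenvalues of $G$ are $m\lambda_i(\mu)$. Hence $\frac{m-q+1}{m\lambda_q(\mu)}\le\operatorname{tr}G^{-1}\le m/a^2$. ∎

Theorem 2 follows by taking $m=2k-1$ and $q=k$.

For the upper bound we must compare empirical and population norms on $\mathcal H_K$. This is done by the following inequality, our main technical result.

**Theorem 3.** *For any vectors $v_1,\dots,v_n$ in a Hilbert space, with $V=\{v_1,\dots,v_n\}$, and any $p\ge1$,*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_i\,v_i\otimes v_i\Big\|^p\Big)^{1/p}\le C\Big\|\sum_iv_i\otimes v_i\Big\|^{1/2}\max_{0\le k<n}w_V(k)\sqrt{p+\log(k+1)}.$$

**Remark 1.** For $p=1$, the last factor is $\max_i\|v_i\|\sqrt{\log(n+1)}$ in Rudelson's inequality and $\max_i\big(\|v_i\|\sqrt{\log(i+1)}\big)$ in the dimension-free version of van Handel (2018). Our factor is at most a constant times either, since $w_V(k)\le\max_{i>k}\|v_i\|$. For vectors of equal length both earlier factors grow like $\sqrt{\log n}$, whereas ours stays bounded under very mild decay of the widths.

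The proof cuts the space into blocks of doubly exponential dimension, an idea we take from Latała et al. (2018). The noncommutative Khintchine inequality bounds each block of the random operator by the desired quantity, but these bounds are not summable. The key lemma supplies geometric decay away from the diagonal. It is in the spirit of the second-order inequalities of Tropp (2018).

**Lemma 2.** *Let $p\ge1$ be an integer. Let $a_i\in\mathbb R^N$ with $N\le e^p$, and let $b_i$ lie in any Euclidean space. Suppose that $\sum a_ia_i^\top\preceq I$, $\sum b_ib_i^\top\preceq I$, $\|a_i\|\le\alpha$ and $\|b_i\|\le\beta\le\alpha$. Then*
$$\mathbb E\Big\|\sum_i\epsilon_ia_ib_i^\top\Big\|^2\le C(\alpha^2+p\alpha\beta).$$

## 4 An application to ERM

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\sim P$, and let $\mu$ be the law of $X$ on $\Omega$. Given a loss $l$, let $f^*$ minimize $\mathbb E\,l(f(X),Y)$ over $\mathcal F$, and let $\hat f$ be any minimizer of the empirical risk over $\mathcal F$. The excess risk of a function $f$ is
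$$\mathcal E(f)=\mathbb E\,l(f(X),Y)-\mathbb E\,l(f^*(X),Y).$$

We begin with the square loss, for which $\hat f$ is constrained KRR. Let $\mathcal P_\sigma$ be the class of $P$ with $\mathbb EY^2<\infty$ whose residual $\xi=Y-f^*(X)$ satisfies
$$\mathbb E[\cosh(t\xi)\mid X]\le e^{t^2\sigma^2/2}\qquad\text{for all }t\in\mathbb R.$$
This includes Gaussian noise of variance $\sigma^2$ and arbitrary residuals with $|\xi|\le\sigma$. The input distribution is unrestricted. We call $P$ *well specified* if also $\mathbb E[\xi\mid X]=0$.

**Definition 1.** The *worst-case risk* $Q_n(\sigma,x)$ is the infimum of all $r$ such that, for each $P\in\mathcal P_\sigma$, with probability at least $1-e^{-x}$ every empirical minimizer satisfies $\mathcal E(\hat f)\le r$.

The *minimax risk* $Q_n^*(\sigma,x)$ is the infimum of all $r$ for which some estimator $\tilde f$, not necessarily in $\mathcal F$, satisfies $\mathcal E(\tilde f)\le r$ with probability at least $1-e^{-x}$ for each well-specified $P\in\mathcal P_\sigma$.

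Thus $Q_n^*\le Q_n$. Put
$$\Psi_n(\sigma)=\min_{k\ge0}\Big(\frac{\sigma^2k}{n}+\frac{\sigma w_K(k)}{\sqrt n}\Big),$$
$$R_n=\Psi_n(\sigma)+\frac{\sigma^2x}{n}+\max_{1\le k\le n}\frac{w_K(k)^2(x+\log k)}{n},\qquad R_n^*=\Psi_n(\sigma)+\frac{\sigma^2x}{n}+\frac{w_K(1)^2x}{n}.$$
Call $(n,\sigma,x)$ *admissible* if $\sigma\ge0$, $x\ge2$ and $n\ge x\max(1,\sigma^2)$.

**Theorem 4.** *For every kernel, every domain and all admissible $(n,\sigma,x)$,*
$$cR_n\le Q_n(\sigma,x)\le C\Big(R_n+\frac xn\Big).$$
*If $K$ is normalized, then $cR_n\le Q_n(\sigma,x)\le CR_n$. Both upper bounds hold for all $n\ge1$.*

**Theorem 5.** *For every kernel, every domain and all admissible $(n,\sigma,x)$,*
$$cR_n^*\le Q_n^*(\sigma,x)\le C\Big(R_n^*+\frac xn\Big).$$

If $\dim\mathcal H_K\ge2$, then $w_K(1)>0$ and $x/n\le R_n^*/w_K(1)^2$. Both theorems then give the exact order, with a constant depending on the kernel only through $w_K(1)$.

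**Corollary 1.**

*(a) For every kernel and all admissible triples with $\sigma\ge1$, both $Q_n$ and $Q_n^*$ are within absolute constant factors of $\Psi_n(\sigma)+\sigma^2x/n$.*

*(b) Let $\dim\mathcal H_K\ge2$. The ratio $Q_n/Q_n^*$ is bounded over all admissible triples if and only if $\sup_{k\ge1}w_K(k)^2\log k<\infty$.*

*(c) For every kernel and fixed $\sigma>0$, $x\ge2$,*
$$\liminf_{n\to\infty}\frac{\log(1/Q_n)}{\log n}=\liminf_{n\to\infty}\frac{\log(1/Q^*_n)}{\log n}=\frac{2+d_K}{2+2d_K},$$
*where the right side is $1/2$ if $d_K=\infty$.*

For example, if $w_K(k)\asymp k^{-1/d_K}$ with $0<d_K<\infty$, then
$$Q_n\asymp Q_n^*\asymp\Big(\frac{\sigma^2}{n}\Big)^{\frac{2+d_K}{2+2d_K}}+\frac{(1+\sigma^2)x}{n}.$$
By Theorem 1, this applies whenever the kernel is of Laplace or Matérn type and $r(k)\asymp k^{-1/D}$, in particular to the sets of Table 1.

**Remark 2.** The condition in (b) can fail. On the circle, take $K(s,t)=\sum_{j\ge1}c_j\cos j(s-t)$ with $c_j\propto j^{-1}\log^{-3/2}(j+1)$. Then (1), applied to the uniform measure, gives $w_K(k)^2\gg(\log k)^{-1/2}$. The resulting loss concerns the guarantee for all empirical minimizers. We make no such claim about a particular rule for breaking ties.

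We now turn to the general losses considered by Takhanov (2026). Assume that $l$ is $L$-Lipschitz in its first argument and that
$$\|f-f^*\|_{L_2(\mu)}^2\le B\,\mathcal E(f)\qquad\text{for all }f\in\mathcal F.\tag{2}$$

**Theorem 6.** *For all $n\ge1$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\mathcal E(\hat f)\le r_n:=\min_{k\ge0}\Big(\frac{320BL^2k}{n}+\frac{11Lw_K(k)}{\sqrt n}\Big)+\frac{(10BL^2+11L)x}{n}.$$
*Conversely, let $BL\ge10$, $x\ge2$, $n\ge x(BL/5)^2$ and $l(u,y)=L|u-y|$. For every kernel and every estimator $\tilde f$, there is a $P$ satisfying (2) under which $\mathcal E(\tilde f)\ge cr_n$ with probability greater than $e^{-x}$.*

The upper bound here is the standard localization argument of Bartlett et al. (2005) combined with (1). The new point is that it is attained for every kernel.

**Remark 3.** Theorem 6 contains Takhanov's main theorem. Rescale the loss so that $L=1$, and put $a=d_K+\varepsilon$. His condition on $n$ ensures that $t=(\sqrt n/B)^{a/(a+1)}\ge1$ and $w_K(\lceil t\rceil)\le t^{-1/a}$. Choosing $k=\lceil t\rceil$ gives
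$$r_n\le651\,B^{\frac1{1+a}}n^{-\frac{2+a}{2+2a}}+\frac{(10B+11)x}{n},$$
where his constants are $1995$ and $27B+11$. We compare at $L=1$ because the powers of $L$ printed in his bound are not consistent with rescaling the loss.

## 5 Conclusions and future research

The Kolmogorov widths of the domain determine the order of both the worst-case risk of constrained KRR and the minimax risk. The dimension $d_K$ gives the exact exponent at a fixed noise level. At small noise a second quantity appears, $\max_kw_K(k)^2\log k$, and it decides whether constrained KRR is optimal.

Two questions remain open here. The first is whether the minimum-norm empirical minimizer always attains the minimax order. The second is whether the upper bound of Theorem 5 extends to misspecified distributions. By Theorem 4, it does when $\sigma\ge1$, and also, with a kernel-dependent constant, when $w_K(k)^2\log k$ is bounded.

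# Supplementary Materials

## A Proofs for Section 3

We use three standard results.

**(T1)** Talagrand's convex concentration inequality (see Boucheron et al., 2013). If $F:\mathbb R^n\to\mathbb R$ is convex and $a$-Lipschitz, then $\|F(\epsilon)-\mathbb EF(\epsilon)\|_p\le Ca\sqrt p$ for $p\ge1$. In particular, $\mathbb E\|\sum\epsilon_iy_i\|^{2p}\le(Cp\sum\|y_i\|^2)^p$ for vectors $y_i$ in a Hilbert space.

**(T2)** Decoupling (Foucart and Rauhut, 2013, Chapter 8). For matrices $A_{ij}$,
$$\mathbb E\Big\|\sum_{i\ne j}\epsilon_i\epsilon_jA_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\epsilon_i\epsilon_j'A_{ij}\Big\|.$$

**(T3)** The noncommutative Khintchine inequality of Lust-Piquard (see Buchholz, 2001). For rectangular matrices $A_i$ and an integer $p\ge1$,
$$\mathbb E\Big\|\sum\epsilon_iA_i\Big\|\le C\sqrt p\,\Big(\Big[\operatorname{tr}\big(\textstyle\sum A_iA_i^\top\big)^p\Big]^{\frac1{2p}}+\Big[\operatorname{tr}\big(\textstyle\sum A_i^\top A_i\big)^p\Big]^{\frac1{2p}}\Big).$$

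*Proof of Lemma 2.* Let $M=\sum\epsilon_ia_ib_i^\top$, let $M'$ be its copy with signs $\epsilon'$, and put $m^2=\mathbb E\|M\|^2$. In the expansion of $M^\top M$, the terms with equal indices sum to $\sum\|a_i\|^2b_ib_i^\top\preceq\alpha^2I$. By (T2),
$$m^2\le\alpha^2+4\,\mathbb E\|M'^\top M\|,\qquad M'^\top M=\sum_i\epsilon_ic_ib_i^\top,\qquad c_i=M'^\top a_i.$$
We apply (T3) conditionally on $\epsilon'$, with $A_i=c_ib_i^\top$.

The first variance matrix is $\sum\|b_i\|^2c_ic_i^\top\preceq\beta^2M'^\top M'$, of rank at most $N$. The first term in the parentheses of (T3) is thus at most $N^{1/2p}\beta\|M'\|$, which has mean at most $\sqrt e\,\beta m$.

The second variance matrix is $H=\sum\|c_i\|^2b_ib_i^\top$. For a unit vector $u$, the weights $\langle b_i,u\rangle^2$ sum to at most one. Jensen's inequality gives $\langle u,Hu\rangle^p\le\sum\|c_i\|^{2p}\langle b_i,u\rangle^2$. Summing over an eigenbasis of $H$ yields
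$$\operatorname{tr}H^p\le\beta^2\sum_i\|c_i\|^{2p}.$$
Now $c_i=\sum_j\epsilon_j'\langle a_j,a_i\rangle b_j$ and $\sum_j\langle a_j,a_i\rangle^2\|b_j\|^2\le\beta^2\|a_i\|^2$. Using (T1), then $\sum\|a_i\|^2\le N$ and $\beta\le\alpha$, we obtain
$$\mathbb E\operatorname{tr}H^p\le\beta^2(Cp\beta^2)^p\sum_i\|a_i\|^{2p}\le N(Cp\alpha^2\beta^2)^p.$$
The second term therefore has mean at most $C\sqrt p\,\alpha\beta$.

Altogether $m^2\le\alpha^2+C\sqrt p\,\beta m+Cp\alpha\beta$. Hence $m^2\le C(\alpha^2+p\beta^2+p\alpha\beta)$, and $\beta\le\alpha$ finishes the proof. ∎

*Proof of Theorem 3.* We work in the span of $V$, which does not change the widths. By homogeneity assume $\|\sum v_i\otimes v_i\|=1$. Put
$$S=\sum_i\epsilon_i\,v_i\otimes v_i,\qquad W=\max_{0\le k<n}w_V(k)\sqrt{\log_2(k+2)}.$$
As a function of $\epsilon$, $\|S\|$ is convex and $w_V(0)$-Lipschitz. By (T1), it suffices to prove $\mathbb E\|S\|\le CW$.

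*The blocks.* For $j\ge0$, choose a subspace $L_j$ of dimension at most $2^{2^j}-2$ that is within distance $\alpha_j=2^{-j/2}W$ of every $v_i$. Take the whole span when $2^{2^j}-2\ge n$. Let $\Pi_j$ be the orthogonal projection onto $(L_0+\dots+L_j)^\perp$, and let $E_j=\Pi_j-\Pi_{j+1}$. Then $\Pi_0=I$, and $\Pi_j=0$ for large $j$. The $E_j$ are mutually orthogonal projections with sum $I$, and
$$\|E_jv_i\|\le\|\Pi_jv_i\|\le\alpha_j,\qquad\operatorname{rank}E_j\le\dim L_{j+1}\le e^{2^{j+1}}.$$

For $0\le s\le j$ put $M_{j,s}=E_jS\Pi_{j+s}$, and let $m_s=\max_{j\ge s}\|M_{j,s}\|$. Apply Lemma 2 with $a_i=E_jv_i$, $b_i=\Pi_{j+s}v_i$ and exponent $2^{j+1}$. It gives
$$\mathbb E\|M_{j,s}\|\le C\big(\alpha_j+\sqrt{2^{j+1}\alpha_j\alpha_{j+s}}\big)\le CW(2^{-j/2}+2^{-s/4})\le CW2^{-s/4}.$$
Moreover, $\|M_{j,s}\|$ is a convex $\alpha_{j+s}$-Lipschitz function of $\epsilon$. By (T1),
$$\mathbb Em_s\le\max_{j\ge s}\mathbb E\|M_{j,s}\|+\sum_{j\ge s}C\alpha_{j+s}\le CW2^{-s/4}.\tag{3}$$

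*Summing the blocks.* We have $S=\sum_jE_jSE_j+U+U^\top$, where
$$U=\sum_jE_jS\Pi_{j+1}=\sum_{s\ge1}\sum_{j\ge s}E_jSE_{j+s}+\sum_{j\ge0}E_jS\Pi_{2j+1}.$$
For fixed $s\ge0$, the operators $E_jSE_{j+s}$ have mutually orthogonal row spaces and mutually orthogonal column spaces. Their sum over $j\ge s$ therefore has norm at most $m_s$. Also $\|E_jS\Pi_{2j+1}\|\le\|M_{j,j}\|\le m_j$. Thus $\|S\|\le4\sum_{s\ge0}m_s$, and (3) gives $\mathbb E\|S\|\le CW$. ∎

## B Proofs for Section 4

We write $w=w_K$ and $\Psi=\Psi_n(\sigma)$. Two more standard results are needed.

**(T4)** (Hsu et al., 2012.) Let $\zeta_i$ be independent with $\mathbb Ee^{t\zeta_i}\le e^{t^2\tau^2/2}$ for all $t$. For fixed vectors $v_i$ with $\Gamma=\sum v_i\otimes v_i$, and $y>0$, with probability at least $1-e^{-y}$,
$$\Big\|\sum\zeta_iv_i\Big\|^2\le\tau^2(2\operatorname{tr}\Gamma+3y\|\Gamma\|).$$

**(T5)** (Bousquet, 2002.) Let $Z=\sup_g(P-P_n)g$ over a separable class with $|g-Pg|\le b$ and $\operatorname{Var}g\le v$. With probability at least $1-e^{-x}$,
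$$Z\le2\mathbb EZ+\sqrt{2vx/n}+\frac{4bx}{3n}.$$

### B.1 The upper bounds in Theorem 4

Let $\bar R=R_n$ if $K$ is normalized, and $\bar R=R_n+x/n$ otherwise. Fix $P\in\mathcal P_\sigma$ and any $\lambda>A\bar R$, where $A\ge1$ is a large absolute constant. Put $p=2x$ and
$$\|f\|_\lambda^2=Pf^2+\lambda\|f\|^2,\qquad v_i=\frac{(\Sigma_\mu+\lambda)^{-1/2}\phi(X_i)}{\sqrt n},\qquad\Gamma=\sum_iv_i\otimes v_i,$$
$$\Delta=\|\Gamma-\mathbb E\Gamma\|=\sup_{f\ne0}\frac{|(P_n-P)f^2|}{\|f\|_\lambda^2}.$$
Since $\mathbb E\Gamma\preceq I$, we have $\|\Gamma\|\le1+\Delta$. The $v_i$ are images of points of $\phi(\Omega)$ under a linear map of norm at most $(n\lambda)^{-1/2}$. Hence, for every sample and every $k$,
$$w_V(k)^2\le\frac{w(k)^2}{n\lambda},\qquad\operatorname{tr}\Gamma\le k\|\Gamma\|+\frac{w(k)^2}{\lambda}.\tag{4}$$

**Lemma 3.** *If $A$ is large enough, then $\|\Delta\|_p\le1/6$.*

*Proof.* Let $\eta=1/(14C)$, with $C$ the constant of Theorem 3. Suppose that for every sample
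$$w_V(k)^2(p+\log(k+1))\le\eta^2,\qquad0\le k<n.\tag{5}$$
Symmetrization and Theorem 3, applied conditionally on the sample, give $\|\Delta\|_p\le\frac17(1+\|\Delta\|_p)$. Since $\Delta$ is bounded, the claim follows.

For $k\ge1$ we have $p+\log(k+1)\le3(x+\log k)$, so by (4) the left side of (5) is at most $3/A$. For $k=0$ and $\bar R=R_n+x/n$, it is at most $2/A$. It remains to treat $k=0$ for a normalized kernel.

For any $a>w(1)$ there is a unit vector $u$ with $1-\langle\phi(z),u\rangle^2\le a^2$ for all $z$. Then $\min_\pm\|\phi(z)\pm u\|^2\le2a^2$, so $|f(z)|$ is within $\sqrt2a\|f\|$ of $|\langle f,u\rangle|$. Consequently
$$\max_\Omega|f|-\min_\Omega|f|\le3w(1)\|f\|,\qquad f\in\mathcal H_K.\tag{6}$$
Put $\gamma=9w(1)^2/\lambda\le9n/(Ax)$.

Suppose first that $x\le\eta^2n/4$. By (6),
$$|f(z)|\le\sqrt{Pf^2}+3w(1)\|f\|\le\sqrt{1+\gamma}\,\|f\|_\lambda.$$
Thus $\|v_i\|^2\le(1+\gamma)/n$ and $w_V(0)^2p\le\eta^2/2+18/A$. So (5) holds for large $A$.

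Suppose instead that $x>\eta^2n/4$. Then $\gamma\le36/(A\eta^2)$, and (6) gives $|\sqrt{P_nf^2}-\sqrt{Pf^2}|\le\sqrt\gamma\,\|f\|_\lambda$. Hence $\Delta\le\sqrt\gamma(2+\sqrt\gamma)\le1/6$ for every sample, if $A$ is large. ∎

Next we control the noise. Let $Z=n^{-1/2}\|\sum_i(\xi_iv_i-\mathbb E\xi_iv_i)\|$, so that $|(P_n-P)(\xi h)|\le Z\|h\|_\lambda$ for all $h\in\mathcal H_K$. Given the inputs, the variables $\epsilon_i\xi_i$ satisfy the hypothesis of (T4) with $\tau=\sigma$. Let $k$ attain the minimum in $\Psi$. Symmetrization, integration of the tail in (T4), inequality (4) and Lemma 3 give
$$\|Z\|_p^2\le\frac{C\sigma^2}{n}\Big\|\sqrt{\operatorname{tr}\Gamma+p\|\Gamma\|}\Big\|_p^2\le\frac{C\sigma^2}{n}\Big(k+p+\frac{w(k)^2}{\lambda}\Big)\le C\lambda.$$
The last step holds because each of $\sigma^2k/n$, $\sigma^2x/n$ and $\sigma w(k)/\sqrt n$ is at most $\lambda$.

By Markov's inequality, $\Delta\le1/2$ and $Z^2\le C\lambda$ with probability at least $1-2e^{-p}\ge1-e^{-x}$. On this event, take any empirical minimizer and put $h=\hat f-f^*$. Since $P_n(h^2-2\xi h)\le0$,
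$$\mathcal E(\hat f)\le(P-P_n)(h^2-2\xi h)\le\tfrac12\|h\|_\lambda^2+2Z\|h\|_\lambda\le\tfrac34\|h\|_\lambda^2+4Z^2.$$
Convexity of $\mathcal F$ gives $Ph^2\le\mathcal E(\hat f)$, so $\|h\|_\lambda^2\le\mathcal E(\hat f)+4\lambda$. Therefore $\mathcal E(\hat f)\le12\lambda+16Z^2\le C\lambda$. This proves $Q_n\le C\lambda$, and we let $\lambda\downarrow A\bar R$. ∎

### B.2 The lower bounds in Theorems 4 and 5

Put $s=\sigma/\sqrt n$. Steps 1 and 2 are needed only when $\sigma>0$. They use $Y=f^*(X)+\xi$ with independent $\xi\sim\mathcal N(0,\sigma^2)$. The Kullback–Leibler divergence between the sample laws for targets $f$ and $g$ is then $\|f-g\|_{L_2(\mu)}^2/(2s^2)$. The testing inequalities we use are in Tsybakov (2009, Chapter 2).

*Step 1: $Q_n^*\ge s^2x/8$.* Let $\mu$ be concentrated at a point $z$ with $K(z,z)=1$. Take $f^*=\pm t\phi(z)$, where $t=s\sqrt{x/8}\le1$. The divergence is $x/4$. By the Bretagnolle–Huber inequality, under one of the two targets the sign of $\tilde f(z)$ is wrong with probability at least $\frac14e^{-x/4}>e^{-x}$. In that case $\mathcal E(\tilde f)\ge t^2$.

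*Step 2: $Q_n^*\ge\Psi/216$.* Let $m$ be the least $k\ge1$ with $w(k)\le sk$. Then $\Psi\le2s^2m$. If $m=1$, Step 1 suffices. Otherwise put $q=\lceil m/2\rceil$, so that
$$w(2q-2)\ge w(m-1)>s(m-1)\ge sq.$$
Theorem 2 provides $\mu$ with $\lambda_q(\mu)\ge s^2q/4$. Scale the first $q$ eigenvectors $\psi_j$ of $\Sigma_\mu$ to be orthonormal in $L_2(\mu)$, so that $\|\psi_j\|^2=1/\lambda_j(\mu)$. The functions
$$f_\theta=\frac s3\sum_{j=1}^q\theta_j\psi_j,\qquad\theta\in\{\pm1\}^q,$$
satisfy $\|f_\theta\|^2\le4/9$ and so belong to $\mathcal F$.

Draw $\theta$ uniformly, and let $H$ count the indices $j$ for which $\langle\tilde f,\psi_j\rangle_{L_2(\mu)}$ does not have the sign $\theta_j$. Then $\mathcal E(\tilde f)\ge s^2H/9$. Neighboring vertices have divergence $2/9$, hence total variation distance at most $1/3$. Assouad's argument gives $\mathbb EH\ge q/3$. As $H\le q$, it follows that $\mathbb P(H\ge q/6)\ge1/5>e^{-x}$. Thus $Q_n^*\ge s^2q/54\ge\Psi/216$.

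*Step 3: $Q_n^*\ge w(1)^2x/(4n)$.* Assume $w(1)>0$ and apply Lemma 1(a) with two points. Give $z_1$ mass $\pi=x/(4n)\le1/4$, and give $z_2$ the rest. Take $f^*=\pm u_1$ and no noise. With probability $(1-\pi)^n\ge e^{-x/2}$, the sample consists of $n$ copies of $(z_2,0)$. Hence, for one of the two targets, $\mathcal E(\tilde f)\ge\pi w(1)^2$ with probability at least $\frac12e^{-x/2}>e^{-x}$.

These three steps prove $Q_n\ge Q_n^*\ge cR_n^*$.

*Step 4: $Q_n\ge w(k)^2\log k/(8n)$ for $4\le k\le n$.* We carry the coupon collector argument of Vaškevičius and Zhivotovskiy (2023) over to the given kernel. Assume $w(k)>0$ and let $m=\lfloor\sqrt k\rfloor$, so that $\log m\ge\frac14\log k$. Lemma 1(a) gives $w(k)$-independent points $z_0,\dots,z_m$. Give each of $z_1,\dots,z_m$ mass $\pi=\frac{\log m}{2n}$, and give $z_0$ the rest. This is possible since $m\pi\le1/2$. Let $Y=0$, so that $f^*=0$.

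Let $N$ count the points among $z_1,\dots,z_m$ that are absent from the sample. Then $\mathbb EN=m(1-\pi)^n\ge me^{-2\pi n}=1$. Since $(1-2\pi)^n\le(1-\pi)^{2n}$, we also have $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$. Thus
$$\mathbb P(N\ge1)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac12>e^{-x}.$$
If $z_i$ is absent, then $u_i$ has zero empirical risk and $\mathcal E(u_i)\ge\pi w(k)^2$. This proves Step 4.

For $k\le3$ we have $\log k\le x$, so these indices are covered by Step 3. Hence $Q_n\ge cR_n$. ∎

In each step the probability exceeds $e^{-x}$ by a margin independent of the estimator. Mixing $\mu$ with a sufficiently small multiple of a fully supported measure therefore shows that the lower bounds persist if the support of $\mu$ is required to be all of $\Omega$.

### B.3 The upper bound in Theorem 5

We average clipped ridge estimators over the second half of the sample. The reverse martingale treatment of such averages is taken from Aden-Ali et al. (2023). The recursion (8) below is classical (Lai and Wei, 1982).

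Let $k$ attain the minimum in $\Psi$, and put
$$\Lambda=1+\sigma w(k)\sqrt n,\qquad N=k+\frac{nw(k)^2}{\Lambda}.$$
Then $\Lambda\le1+n\Psi$ and $\sigma^2N\le n\Psi$. With $\phi_t=\phi(X_t)$ and $m=\lfloor n/2\rfloor$, define
$$S_t=\Lambda I+\sum_{i\le t}\phi_i\otimes\phi_i,\qquad f_t=S_t^{-1}\sum_{i\le t}Y_i\phi_i,\qquad\tilde f=\frac1{n-m}\sum_{t=m+1}^n\bar f_{t-1},$$
where the bar denotes clipping to $[-1,1]$.

Let $\ell_t=\langle\phi_t,S_t^{-1}\phi_t\rangle$. Since $S_t\succeq I+\phi_t\otimes\phi_t$, we have $\ell_t\le1/2$. Inequality (1), applied to the empirical measure of $X_1,\dots,X_t$, gives
$$\sum_{i\le t}\langle\phi_i,S_t^{-1}\phi_i\rangle\le k+\frac{tw(k)^2}{\Lambda}\le N.\tag{7}$$

Put $h_t=f_t-f^*$, $e_t=h_{t-1}(X_t)$ and $V_t=\langle h_t,S_th_t\rangle$. From $h_t=h_{t-1}+(\xi_t-e_t)S_t^{-1}\phi_t$ we get
$$V_t=V_{t-1}-(1-\ell_t)(e_t^2-2e_t\xi_t)+\ell_t\xi_t^2.\tag{8}$$
From now on, sums over $t$ run over $m<t\le n$. Summing (8) gives
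$$\sum_t(1-\ell_t)e_t^2\le V_m+\sum_t2(1-\ell_t)e_t\xi_t+\sum_t\ell_t\xi_t^2.\tag{9}$$

We bound the three terms on the right, each with failure probability at most $e^{-y}$, where $y=2x$. If $\sigma=0$, everything involving $\xi$ vanishes and the same bounds hold trivially, so let $\sigma>0$. Conditionally on $X$, the noise is centered, and so
$$\mathbb Ee^{a\xi}=2\mathbb E\cosh(a\xi)-\mathbb Ee^{-a\xi}\le2e^{a^2\sigma^2/2}-1\le e^{a^2\sigma^2}.\tag{10}$$
Also, for $0\le\ell\le1$ and an independent standard normal $g$,
$$\mathbb Ee^{\ell\xi^2/(4\sigma^2)}=\mathbb E\cosh\big(g\xi\sqrt{\ell/2}/\sigma\big)\le\mathbb Ee^{\ell g^2/4}=(1-\ell/2)^{-1/2}\le e^{\ell/2}.\tag{11}$$

*First term.* We have $S_mh_m=\sum_{i\le m}\xi_i\phi_i-\Lambda f^*$. By (7), (10) and (T4),
$$V_m\le2\Lambda+2\Big\|\sum_{i\le m}\xi_iS_m^{-1/2}\phi_i\Big\|^2\le2\Lambda+C\sigma^2(N+y).$$

*Second term.* Given all inputs, $a_t=2(1-\ell_t)e_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. By (10), the variable $\exp(\theta\sum_ta_t\xi_t-\theta^2\sigma^2\sum_ta_t^2)$ has mean at most one. Markov's inequality with $\theta=1/(8\sigma^2)$ gives
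$$\sum_ta_t\xi_t\le\tfrac12\sum_t(1-\ell_t)e_t^2+8\sigma^2y.$$

*Third term.* Let $\mathcal G_t$ be generated by the unordered sample $\{X_1,\dots,X_t\}$ together with $X_{t+1},\dots,X_n$. The variables $\ell_{t+1},\dots,\ell_n$ are $\mathcal G_t$-measurable. Exchangeability and (7) give $\mathbb E[\ell_t\mid\mathcal G_t]\le N/t$, whence $\mathbb E[e^{\ell_t/2}\mid\mathcal G_t]\le1+N/t$. Using (11) and then conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_n$, we obtain
$$\mathbb E\exp\Big(\sum_t\frac{\ell_t\xi_t^2}{4\sigma^2}\Big)\le\mathbb E\exp\Big(\sum_t\frac{\ell_t}2\Big)\le\exp\Big(\sum_t\frac Nt\Big)\le e^N.$$
Thus $\sum_t\ell_t\xi_t^2\le4\sigma^2(N+y)$.

Inserting these bounds in (9) gives $\sum_te_t^2\le C(\Lambda+\sigma^2N+\sigma^2y)$.

To pass to the population risk, let $U_t=(\bar f_{t-1}(X_t)-f^*(X_t))^2\le\min(4,e_t^2)$. Its mean given the first $t-1$ observations is $\mathcal E(\bar f_{t-1})$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the variable $\exp\sum_t\big(\mathcal E(\bar f_{t-1})/8-U_t/4\big)$ has mean at most one. So, with failure probability at most $e^{-y}$,
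$$\sum_t\mathcal E(\bar f_{t-1})\le2\sum_tU_t+8y.$$
By convexity of the risk, $\mathcal E(\tilde f)\le C(\Psi+(\sigma^2+1)x/n)$ with probability at least $1-4e^{-2x}\ge1-e^{-x}$. ∎

### B.4 Proof of Corollary 1

Monotonicity of the widths gives, for every $k\ge1$,
$$\Psi\ge\min\Big(\frac{\sigma^2k}{n},\frac{\sigma w(k)}{\sqrt n}\Big).\tag{12}$$

(a) If $\sigma\ge1$ and $k\le n$, the right side of (12) is at least $w(k)^2\log k/n$. Hence $R_n+x/n\le2\Psi+3\sigma^2x/n$, and Theorems 4 and 5 apply.

(b) If $w(k)^2\log k$ is bounded, then $R_n+x/n\ll R_n^*$. Otherwise take $\sigma=0$ and $x=2$. Then $nQ_n\to\infty$ by Theorem 4, while $nQ_n^*\le C$ by Theorem 5.

(c) Here constants may depend on $\sigma$, $x$ and the parameter $a$ below. For large $n$ we have $\sigma^2/n\le\Psi\le\sigma/\sqrt n$ and $\Psi\ll Q_n^*\le Q_n\ll\Psi\log n$. So it suffices to find the exponent of $\Psi$, which lies in $[1/2,1]$.

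If $a>d_K$, then $w(k)\le k^{-1/a}$ for large $k$. Taking $k=\lceil n^{a/(2+2a)}\rceil$ gives $\Psi\ll n^{-\frac{2+a}{2+2a}}$. If $0<a<d_K$, then $w(k)\ge k^{-1/a}$ for infinitely many $k$. For these $k$ and $n=\lceil k^{2+2/a}\rceil$, inequality (12) gives $\Psi\gg n^{-\frac{2+a}{2+2a}}$. Now let $a\to d_K$. ∎

### B.5 Proof of Theorem 6

*Upper bound.* Write $r=r_n$, and let $k$ attain the minimum in its definition. Put
$$g_f=l(f(X),Y)-l(f^*(X),Y),\qquad\tilde g_f=\frac{r\,g_f}{\max(r,Pg_f)},\qquad Z=\sup_{f\in\mathcal F}(P-P_n)\tilde g_f.$$
If $\mathcal E(\hat f)>r$, then $P_ng_{\hat f}\le0$ forces $Z\ge r$. It therefore suffices to show that $Z<r$. Note that $|\tilde g_f-P\tilde g_f|\le4L$ and, by (2), $P\tilde g_f^2\le BL^2r$.

The vector $\zeta=\frac1n\sum\epsilon_i\phi(X_i)$ is centered, with covariance $\Sigma_\mu/n$. Let $\Pi$ project onto the first $k$ eigenvectors of $\Sigma_\mu$, omitting any with eigenvalue zero. If $f\in\mathcal F$ and $Pg_f\le t$, then
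$$\langle\zeta,f-f^*\rangle\le\sqrt{Bt}\,\|\Sigma_\mu^{-1/2}\Pi\zeta\|+\|(I-\Pi)\zeta\|-\langle(I-\Pi)\zeta,f^*\rangle.$$
Symmetrization, contraction and (1) now give
$$\mathbb E\sup_{Pg_f\le t}(P-P_n)g_f\le2L\Big(\sqrt{\frac{Btk}n}+\frac{w(k)}{\sqrt n}\Big).$$
These suprema are nonnegative, since $g_{f^*}=0$. Summing over $t=4^{j+1}r$ with weights $4^{-j}$, $j\ge0$, yields $\mathbb EZ\le8L\sqrt{Brk/n}+\frac83Lw(k)/\sqrt n$. By (T5), with probability at least $1-e^{-x}$,
$$\begin{aligned}Z&\le16\sqrt{\frac{rBL^2k}n}+\sqrt{\frac{2rBL^2x}n}+\frac{16L}3\Big(\frac{w(k)}{\sqrt n}+\frac xn\Big)\\&\le\Big(\frac25+\frac1{10}\Big)r+\frac{BL^2(160k+5x)}{n}+\frac{16L}3\Big(\frac{w(k)}{\sqrt n}+\frac xn\Big)<r.\end{aligned}$$

*Lower bound.* Let $Y=f^*(X)+\xi$ with $f^*\in\mathcal F$ and independent $\xi\sim\mathcal N(0,\sigma^2)$, where $\sigma=BL/5\ge2$. The function $G(t)=\mathbb E|t-\xi|-\mathbb E|\xi|$ is even and convex. Its second derivative is twice the density of $\xi$, which is at least $2/(5\sigma)$ on $[-2,2]$. Hence $LG(t)\ge t^2/B$ there.

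Since $\mathcal E(f)=L\,\mathbb EG(f(X)-f^*(X))$, inequality (2) holds for every $f$ with values in $[-1,1]$. Clipping an estimator to $[-1,1]$ does not increase its risk. Steps 1 and 2 of Section B.2, applied to the clipped estimator, therefore give a distribution under which
$$\mathcal E(\tilde f)\ge\frac cB\Big(\Psi_n(\sigma)+\frac{\sigma^2x}n\Big)$$
with probability greater than $e^{-x}$. As $\sigma=BL/5$ and $L\le BL^2/10$, the right side is at least $cr_n$. ∎

## C Proofs for Section 2

*Proof of Theorem 1.* Constants here may depend on the kernel, $d$ and $\operatorname{diam}\Omega$. The statement is trivial for finite $\Omega$, so assume that $r(k)>0$ for all $k$.

*Lower bound.* Let $0<r<r(3k)$. Choosing points one at a time, we find $z_1,\dots,z_{3k}\in\Omega$ at pairwise distances greater than $r$. Fix a smooth function $g$ supported in the unit ball with $g(0)=1$, and put $g_i(z)=g((z-z_i)/r)$. Then $g_i(z_i)=1$ and $g_i(z_j)=0$ for $j\ne i$.

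The squared RKHS norm on $\mathbb R^d$ is a constant multiple of $\int|\hat g_i|^2/\kappa$ (Wendland, 2004, Theorem 10.12), and restriction to $\Omega$ does not increase it. Therefore
$$\|g_i\|^2\le Cr^d\int|\hat g(u)|^2(1+\|u\|/r)^{d+2\nu}\,du\le Cr^{-2\nu}.$$
So the points are $a$-independent with $a=cr^\nu$. For the uniform measure on them, (1) and Lemma 1(b) give $w_K(k)^2\ge k\lambda_{2k}\ge a^2/9$. Now let $r\uparrow r(3k)$.

*Upper bound.* The map $\phi(z)\mapsto e^{i\omega\cdot z}$ extends to an isometry of $\mathcal H_K$ into the complex space $L_2(\kappa\,d\omega)$, regarded as a real Hilbert space. Approximating subspaces may be chosen in this larger space, because projecting them onto the image of $\mathcal H_K$ does not increase the error.

Let $r=r(k)$, let $z_1,\dots,z_k$ be the centers of a cover, and put $q=\lfloor\nu\rfloor+1$. If $\|z-z_j\|\le r$, Taylor's formula gives
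$$\Big|e^{i\omega\cdot z}-\mathbf 1_{\{\|\omega\|\le1/r\}}\,e^{i\omega\cdot z_j}\sum_{m<q}\frac{(i\omega\cdot(z-z_j))^m}{m!}\Big|\le\min\big(1,(r\|\omega\|)^q\big).$$
For each $j$, the approximant is a polynomial of degree less than $q$ in $z-z_j$. All approximants thus lie in a real subspace of dimension at most $Mk$, where $M=\binom{d+q-1}{d}$. Since $0<\nu<q$,
$$w_K(Mk)^2\le C\int\min\big(1,(r\|\omega\|)^{2q}\big)\|\omega\|^{-d-2\nu}\,d\omega\le Cr^{2\nu}.$$

*The dimensions.* We have $D=\limsup_k\frac{\log k}{\log(1/r(k))}$, and both $r(k)$ and $w_K(k)$ are nonincreasing. The two bounds therefore give $d_K=D/\nu$. If $\nu<1$, then on $\Omega$
$$\varrho(y,z)^2=2\int\big(1-\cos(\omega\cdot(y-z))\big)\kappa(\omega)\,d\omega\asymp\|y-z\|^{2\nu},$$
so $d_\varrho=D/\nu$ as well. ∎
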